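# Tight Communication Bounds for a Fully First-Order Federated Bilevel Method

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSVRBGD-FO solves federated bilevel problems by taking local variance-reduced steps on a penalty function. With constant single-timescale learning rates, it is reported to need $O(\epsilon^{-4})$ communication rounds and $O(N^{-1}\epsilon^{-5})$ iterations on $N$ devices. We determine its exact dependence on $\epsilon$. Under the assumptions as written, the single-timescale method with local steps needs $\Theta(\epsilon^{-5})$ rounds and has no linear speedup, so the reported guarantee fails. If every device also has a Lipschitz lower-level Hessian, the answer is $\Theta(\epsilon^{-4})$, so the reported round count cannot be improved. The cause is a bias that each averaging step adds to the momentum. We remove it with a transport step, obtaining $O(\epsilon^{-3})$ rounds and, with two timescales, $O(\epsilon^{-3}+N^{-1}\epsilon^{-4})$ iterations. Finally, we prove that $\Omega(\epsilon^{-3})$ rounds are necessary for a whole class of drift-corrected local methods.

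## 1 Introduction

We study the federated stochastic bilevel problem

$$\min_x\ \mathcal L(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}$$

where $f=\frac1N\sum_n f^{(n)}$ and $g=\frac1N\sum_n g^{(n)}$. Device $n$ can sample gradients of a nonconvex function $f^{(n)}$ and of a function $g^{(n)}$ that is strongly convex in $y$.

The gradient of $\mathcal L$ involves second derivatives of $g$. Zhang et al. [2026] avoid them through a penalty formulation with parameter $\lambda\asymp1/\epsilon$. Their method, FedSVRBGD-FO, takes momentum-based variance-reduced steps on each device and averages after every $p>1$ steps. Their Theorem 4.8 states that constant learning rates of a common order give an $\epsilon$-stationary point in $O(N^{-1}\epsilon^{-5})$ iterations and $O(\epsilon^{-4})$ rounds. Three questions decide how far this can be improved.

- First, can a different tuning reduce the number of rounds?
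- Second, what does the restriction to a single timescale cost?
- Third, does the penalty necessarily amplify the consensus error, or is this an artifact of the analysis?

Our answers are summarized in Table 1. The contributions are as follows.

- We prove matching upper and lower bounds on the rounds of FedSVRBGD-FO. They are joint in the accuracy, the ratio of the learning rates, and the Lipschitz constant of the local Hessians. The hard problems have four variables and no noise, and they give counterexamples to the reported theorem.
- We add a transport step to the method. With a suitable tuning, it improves both reported complexities by a factor $1/\epsilon$ under the same assumptions.
- We show that no drift-corrected local method improves on this round complexity. For all of them, the penalty multiplies the usual $\epsilon^{-2}$ rounds by $\lambda$.

| Method | Lipschitz Hessian assumed for | Single timescale | Best ratio of learning rates |
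|---|---|---|---|
| FedSVRBGD-FO, as reported | $g$ | $O(\epsilon^{-4})$ | – |
| FedSVRBGD-FO | $g$ | $\Theta(\epsilon^{-5})$ | $\Theta(\epsilon^{-4})$ |
| FedSVRBGD-FO | every $g^{(n)}$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| With transport | $g$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3})$ |

*Table 1: Communication rounds with local steps, optimized over the tunings in Definition 4.3.*

## 2 Related Works

### 2.1 Stochastic Bilevel Optimization

Kwon et al. [2023] obtained the rate $\epsilon^{-5}$ for the penalty formulation with variance reduction. Chen et al. [2025] observed that $x$ can use a learning rate $\lambda$ times larger than that of the lower-level variables. Kwon et al. [2024] reached $\epsilon^{-4}$ by tracking the difference of the two lower-level sequences on a shared sample. Our upper bounds use both ideas, together with the tracking of a linear-system solution as in Dagréou et al. [2022]. When the sampled Hessians are Lipschitz, Yang et al. [2023] attain $\tilde O(\epsilon^{-3})$. Under bounded variance alone, Gu et al. [2026] and Pan and Yang [2026] prove $\Omega(\epsilon^{-6})$ lower bounds. These results count gradient evaluations on one machine and do not address local steps.

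### 2.2 Federated Stochastic Bilevel Optimization

Earlier federated bilevel methods use second-order information [Tarzanagh et al., 2022; Li et al., 2023]. The closest lower bounds concern single-level problems. Local gradient descent has biased fixed points [Pathak and Wainwright, 2020], and this bias limits its rate [Karimireddy et al., 2020; Glasgow et al., 2022]. We follow the strategy of those papers: one problem forces small steps, and another makes small steps slow.

The usual remedies for this bias are momentum-based variance reduction [Cutkosky and Orabona, 2019; Khanduri et al., 2021; Patel et al., 2022] and control variates [Karimireddy et al., 2020; Mitra et al., 2021]. Our first lower bound holds however small the momentum weights are, and our second holds in the presence of control variates.

## 3 Algorithm Design

### 3.1 Problem Definition

The penalty formulation of (1) is $\min_{x,y}\max_z f(x,y)+\lambda(g(x,y)-g(x,z))$. At $w=(x,y,z)$, device $n$ uses the directions

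$$\begin{aligned}
G_x^{(n)}&=\nabla_1f^{(n)}(x,y)+\lambda\big(\nabla_1g^{(n)}(x,y)-\nabla_1g^{(n)}(x,z)\big),\\
G_y^{(n)}&=\nabla_2f^{(n)}(x,y)+\lambda\nabla_2g^{(n)}(x,y),\qquad G_z^{(n)}=\lambda\nabla_2g^{(n)}(x,z).
\end{aligned}$$

We write $G_i^{(n)}(w;\xi)$ for their sampled versions, and $y_\lambda^*(x)$ for the minimizer of $f(x,\cdot)+\lambda g(x,\cdot)$. A bar denotes an average over devices.

### 3.2 The Algorithm and Its Correction

**Algorithm 1: FedSVRBGD-FO, with an optional transport step**

Start every device at $w_0=(x_0,y_\lambda^*(x_0),y^*(x_0))$. Let $m_0$ be the average of the sampled directions at $w_0$, using $B$ samples per device. For $t=0,\dots,T-1$, each device $n$ does the following for $i\in\{x,y,z\}$.

1. Set $\tilde w^{(n)}_{i,t+1}=w^{(n)}_{i,t}-\eta_i m^{(n)}_{i,t}$.
2. With one fresh sample $\xi$ shared by the three blocks, set
$$\tilde m^{(n)}_{i,t+1}=(1-b_i)\big(m^{(n)}_{i,t}-G_i^{(n)}(w_t^{(n)};\xi)\big)+G_i^{(n)}(\tilde w_{t+1}^{(n)};\xi).$$
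3. If $p\nmid t+1$, set $w^{(n)}_{t+1}=\tilde w^{(n)}_{t+1}$ and $m^{(n)}_{t+1}=\tilde m^{(n)}_{t+1}$. Otherwise:
   - Set $w^{(n)}_{t+1}$ to the average $\bar w_{t+1}$ of the $\tilde w_{t+1}^{(n')}$.
   - *(Transport only.)* Add $G_i^{(n)}(\bar w_{t+1};\mathcal B)-G_i^{(n)}(\tilde w^{(n)}_{t+1};\mathcal B)$ to $\tilde m^{(n)}_{i,t+1}$, where $\mathcal B$ is a fresh minibatch of size $p$.
   - Set $m^{(n)}_{t+1}$ to the average of the $\tilde m_{t+1}^{(n')}$.

Without transport, this is the method of Zhang et al., with $\eta_i=\alpha_i\eta$ and $b_i=\beta_i\eta^2$ in their notation. Their six estimators combine linearly into the three above. As in their analysis, $m$ is the same on all devices at the start of each round. They assume an $O(\epsilon)$-accurate initialization of $y$ and $z$. Our upper bounds need no more than that, and our lower bounds hold even for the exact one.

The transport step is a minibatch gradient-difference correction, like the one that Patel et al. [2022] apply between server iterates. It doubles the number of samples and the number of exchanges per round.

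## 4 Convergence Analysis

### 4.1 Assumption

Fix $\ell\ge4$, $\mu\in(0,1/2]$, $\delta\ge1$, $\Delta\ge4$, $\sigma\ge0$ and $M\ge1$. The symbols $c$, $C$, $\lesssim$, $O$, $\Omega$ and $\Theta$ hide only these parameters. The accuracy $\epsilon$ is sufficiently small.

**Assumption 4.1.**

- The sampled gradients of $f^{(n)}$ and $g^{(n)}$ are unbiased, have variance at most $\sigma^2$, and are $\ell$-Lipschitz in mean square.
- Each $f^{(n)}$ is $\ell$-Lipschitz in $y$, and each $g^{(n)}$ is $\mu$-strongly convex in $y$.
- The Hessian $\nabla^2g$ is $\ell$-Lipschitz.
- Everywhere, $\frac1N\sum_n\|\nabla f^{(n)}-\nabla f\|^2\le\delta^2$, and likewise for $g$.
- The initial gap satisfies $\mathcal L(x_0)-\inf\mathcal L\le\Delta$.

These are the assumptions of Zhang et al. Their Hessian condition is written for $g$, and their proof uses it only for $g$. It could also be meant for each $g^{(n)}$, so we cover both readings.

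**Definition 4.2.** For $\rho\in[\ell,\infty]$, let $\mathcal P_\rho$ contain the problems that satisfy Assumption 4.1 and in which every $\nabla^2g^{(n)}$ is $\rho$-Lipschitz. The value $\rho=\infty$ adds no condition. Put $\tau=\min\{\rho,1/\epsilon\}$.

**Definition 4.3.** The effective step sizes are $\gamma_x=\eta_x$, $\gamma_y=\lambda\eta_y$ and $\gamma_z=\lambda\eta_z$. A tuning is *admissible* if

$$\gamma_i,b_i\in(0,1],\qquad \max_i b_i\le M\min_i b_i,\qquad 2\ell/\mu\le\lambda\le c_0\epsilon^{-2},$$

where $c_0$ is a small constant. Its *timescale ratio* is $\theta=\max\{\eta_y,\eta_z\}/\eta_x$.

A single timescale has $\theta\asymp1$. We write $T=Rp$, where $R$ is the number of rounds, and use the criterion of Zhang et al.,

$$\mathrm{Err}=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\bar x_t)\|^2.$$

### 4.2 Convergence Rate

**Theorem 4.4.** Let $N$ be even and $p\ge2$. Suppose that FedSVRBGD-FO, with an admissible tuning, has $\mathrm{Err}\le\epsilon^2$ on every noiseless problem in $\mathcal P_\rho$. Then

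$$R\gtrsim \frac{\tau\max\{\theta,\epsilon\}}{\epsilon^4}.$$

**Theorem 4.5.** For every $N$, $\theta\in[\epsilon,1]$ and $p\ge C(\rho\epsilon)^{-2}$, FedSVRBGD-FO has an admissible tuning with ratio $\theta$ and $R\lesssim\tau\theta\epsilon^{-4}$ such that $\mathrm{Err}\le\epsilon^2$ on $\mathcal P_\rho$.

On $\mathcal P_\infty$ we may take $p=2$. The optimal numbers of iterations and of rounds with a single timescale are therefore both $\Theta(\epsilon^{-5})$, for every even $N$. The same construction also applies to the published tuning.

**Corollary 4.6.** Fix an even $N$ and take the tuning of [Zhang et al., 2026, Theorem 4.8], with any positive constants:

$$\lambda\asymp\epsilon^{-1},\quad\eta_i\asymp N\epsilon^3,\quad b_i\asymp N\epsilon^4,\quad p\asymp(N\epsilon)^{-1},\quad T\asymp N^{-1}\epsilon^{-5}.$$

As $\epsilon\to0$, the following hold, with constants that also depend on those of the tuning.

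1. Some noiseless problem in $\mathcal P_\infty$ has $\mathrm{Err}=\Omega(\epsilon)$.
2. If $\eta_z/\eta_y$ is a sufficiently small constant, some noiseless problem in $\mathcal P_\ell$ has $\mathrm{Err}=\Omega(1)$.

The parameter conditions in their appendix allow the second case. The failure is thus not only a matter of how the Hessian assumption is read.

**Theorem 4.7.** For every $N$ and $\theta\in[\epsilon,1]$, Algorithm 1 with transport has an admissible tuning with ratio $\theta$ and $p\ge3$ such that $\mathrm{Err}\le\epsilon^2$ on $\mathcal P_\infty$, and

$$R\lesssim\frac1{\epsilon^3},\qquad T+B\lesssim\frac1{\epsilon^3}+\frac{\theta}{N\epsilon^5}.$$

The choice $\theta=1$ recovers the reported iteration count with fewer rounds. The choice $\theta=\epsilon$ gives $O(N^{-1}\epsilon^{-4})$ iterations for $N\le1/\epsilon$.

To state the limit of such corrections, call a method *drift-corrected* if it has the following form.

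- It starts at $w_0$. In each round, every device takes $p$ steps from the common point, using rates $\eta_i$ and directions $G_i^{(n)}$ plus a correction. The iterates are then averaged.
- On noiseless problems, the corrections vanish as long as the devices' gradients have agreed at every common point so far.

This class contains Algorithm 1 with transport, and the variant that averages the iterates before Step 2. Applied to the directions $G_i^{(n)}$, it also contains local SGD, FedLin, and SCAFFOLD with control variates evaluated at the common point.

**Theorem 4.8.** Let $N$ be even, $p\ge3$, $\gamma_x\le1$ and $2\ell/\mu\le\lambda\le c_0\epsilon^{-2}$. Suppose that a drift-corrected method achieves $\min_{t<T}\|\nabla\mathcal L(\bar x_t)\|\le\epsilon$ on every noiseless problem in $\mathcal P_\infty$. Then $R\gtrsim\lambda\epsilon^{-2}\gtrsim\epsilon^{-3}$.

**Remark 4.9.** Our lower bounds concern these local methods, not all federated algorithms. Distributing the minibatches of Pan and Yang [2026] gives $O(\epsilon^{-2})$ rounds without local steps, at a higher sample cost. In the worst case, drift-corrected local steps on the penalty function therefore need more rounds than minibatching.

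### 4.3 Proof Sketch

For one block, let $e_t=\bar m_t-\frac1N\sum_nG^{(n)}(w_t^{(n)})$. Without transport,

$$e_{t+1}=(1-b)e_t+\text{noise}+\frac1N\sum_n\Big(G^{(n)}(\tilde w^{(n)}_{t+1})-G^{(n)}(w^{(n)}_{t+1})\Big).\tag{2}$$

The last term appears at each communication. It is missing from Lemma A.5 of Zhang et al., where one symbol denotes the iterate both before and after averaging.

Reducing $b$ does not remove its effect. The drift in a round is proportional to $pb$, but (2) remembers about $1/(pb)$ rounds. A block with effective step size $\gamma$ therefore leaves a bias of order $p\gamma$ times the sensitivity of $G^{(n)}$ to drift. Through the penalty term, this sensitivity can be as large as $\tau$. We conclude that $p\gamma_i\lesssim\epsilon/\tau$ when $\lambda\asymp1/\epsilon$. Combining this with $T\gamma_x\gtrsim\epsilon^{-2}$ gives Theorem 4.4.

The upper bounds use the variable $v=\lambda(y-z)$ and keep the last term of (2). Transport turns that term into zero-mean noise.

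For Theorem 4.8, two devices start with the same nonzero gradient, follow mirror-image paths, and stop at points whose average is the starting point. No correction is ever triggered.

## 5 Conclusions

We determined how the round complexity of FedSVRBGD-FO depends on the accuracy, the timescale ratio and the regularity of the local Hessians. A single timescale costs a factor $1/\epsilon$, and irregular local Hessians cost another. A transport step reduces the complexity to $\Theta(\epsilon^{-3})$, which is optimal among drift-corrected local methods. We have not determined the dependence on the condition number, or treated penalties beyond $c_0\epsilon^{-2}$.

## A Appendix

### A.1 Fundamental Lemmas for the Lower Bounds

All problems in this subsection are noiseless and have $x_0=0$. We often use $1-(1-\alpha)^k\ge\frac12\min\{1,k\alpha\}$ for $\alpha\in[0,1]$.

**Lemma A.1.** Under the hypotheses of Theorem 4.4 or Theorem 4.8, $T\gamma_x\ge1/(8\epsilon^2)$ and $\lambda\ge1/(2\epsilon)$.

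*Proof.* With identical devices, the methods take exact gradient steps.

Let $\phi'(x)=\max\{-2\epsilon,\,x-\frac1{2\epsilon}\}$, and take $f=\phi(x)$ and $g=y^2/2$. The gap is at most one. The gradient equals $-2\epsilon$ while $x\le1/(4\epsilon)$, and each such step has length $2\epsilon\gamma_x$. This gives the first claim.

Next take $g=\frac12(y-x)^2$ and $f=\frac12(x-1)^2+\sin(y+\frac1\lambda)-\cos(y+\frac1\lambda)$. The gap is at most four. All three directions vanish at $w_0=(0,-1/\lambda,0)$, so the method never moves. However,

$$\mathcal L'(0)=\cos\tfrac1\lambda+\sin\tfrac1\lambda-1\ge\tfrac1{2\lambda}.\qquad\square$$

**Scalar responses.** We next describe FedSVRBGD-FO one coordinate at a time. A *signal* $I$ consists of values $\tilde I_t$ before averaging and $I_t$ after averaging, which are equal unless $p\mid t$. Put $\mathrm dI_t=\tilde I_{t+1}-I_t$ and $b=\min_ib_i$. Define

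$$\|I\|_*=\sup_t\max\{|I_t|,|\tilde I_t|\}+V(I),\qquad V(I)=\sup_t\sum_{t-\lceil1/b\rceil<j\le t}|\mathrm dI_j|.$$

The discrete product rule gives $\|II'\|_*\le\|I\|_*\|I'\|_*$.

Suppose a coordinate $a$ of block $i$ has direction $a-I$, after division by $\lambda$ if $i\ne x$. Write its estimator, normalized in the same way, as $a-J$. Steps 1 and 2 become

$$\tilde a_{t+1}=(1-\gamma_i)a_t+\gamma_iJ_t,\qquad \tilde J_{t+1}=(1-b_i)(J_t-I_t)+\tilde I_{t+1}.\tag{3}$$

We take $a_0=0$ and $J_0=I_0$, and distinguish two cases.

- If the coordinate is the same on all devices, averaging changes neither $a$ nor $J$. We write $a=\mathcal S_iI$.
- If it has opposite signs on two halves of the devices, averaging resets $a$ and $J$ to zero. We write $a=\mathcal A_iI$, and use this only when $I_0=0$.

Both maps are linear. Put $\pi_i=\min\{1,p\gamma_i\}$ and $K=10M$.

**Lemma A.2.** We have $\|\mathcal S_iI\|_*\le K\|I\|_*$ and $\|\mathcal A_iI\|_*\le K\pi_i\|I\|_*$. The same bounds hold with the output truncated at time $t+1$ and the input truncated at time $t$.

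*Proof.* We have $\tilde J_{t+1}=(1-b_i)J_t+b_iI_t+\mathrm dI_t$. Grouping the past into windows of length $\lceil1/b\rceil$ gives

$$\sup|J|\le\sup|I|+\frac{V(I)}{1-e^{-1}}\le2\|I\|_*.$$

Since $\mathrm dJ_t=b_i(I_t-J_t)+\mathrm dI_t$ and $b_i\lceil1/b\rceil\le2M$, we get $V(J)\le7M\|I\|_*$.

Next, $\mathrm da_t=\gamma_i(J_t-a_t)$. Unless a reset occurs at $t+1$, it follows that $\mathrm da_{t+1}=(1-\gamma_i)\mathrm da_t+\gamma_i\mathrm dJ_t$. Thus $a$ and $\mathrm da$ are convolutions of earlier values of $J$ and $\mathrm dJ$ with the kernel $\gamma_i(1-\gamma_i)^{j-1}$, $j\ge1$.

For $\mathcal S_i$, the kernel has mass at most one, and the initial value $\mathrm da_0=\gamma_iI_0$ adds at most $|I_0|$ to $V(a)$. For $\mathcal A_i$, both $a$ and $\mathrm da$ vanish at the start of each round. Only $j\le p$ contributes, and this part of the kernel has mass at most $\pi_i$. $\square$

The next lemma shows that the bias survives for every momentum weight.

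**Lemma A.3.** Let $p\ge2$ and $T\gamma_x\ge200$. If $R\ge16$ or $i=x$, then

$$\frac1T\sum_{t<T}(\mathcal S_x\mathcal A_i\mathcal S_x1)_t\ge c\,\pi_i.$$

*Proof.* The signal $I=\mathcal S_x1$ equals $1-(1-\gamma_x)^t$, which is nondecreasing and concave. Let $a=\mathcal A_iI$, $q=\min\{1,pb\}$ and $k_1=\lceil p/4\rceil$. Note that $2k_1\le p$.

In a round starting at $t_0$, (3) gives $J_{t_0+k}=I_{t_0+k}-(1-b_i)^kI_{t_0}$. This is nonnegative and nondecreasing in $k$. Hence $a\ge0$, and for $2k_1\le k\le p$,

$$\tilde a_{t_0+k}\ge\big(1-(1-\gamma_i)^{k_1}\big)J_{t_0+k_1}\ge\frac{\pi_i}{64}\big(I_{t_0+p}-I_{t_0}+qI_{t_0}\big).\tag{4}$$

Let $J'=a+e$ be the sequence $J$ in (3) for the outer map $\mathcal S_x$. Then $e_0=0$ and $e_{t+1}=(1-b_x)e_t+\tilde a_{t+1}-a_{t+1}$. In particular, $e\ge0$ and

$$e_{t_0+p}=(1-b_x)^pe_{t_0}+\tilde a_{t_0+p}.$$

Since $(1-b_x)^p\ge1-Mq$, induction with (4) gives $e_{t_0}\ge\pi_iI_{t_0}/(64M)$ at the start of every round.

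If $pb\le6$, then $\sum_{k<p}e_{t_0+k}\ge pe_{t_0}/(12M)$. If $pb>6$, then $q=1$ and $p>6$, so (4) applies to at least $p/4$ indices $k<p$. In both cases,

$$\sum_{k<p}J'_{t_0+k}\ge c\,p\,\pi_iI_{t_0}.$$

Now put $n_0=\lceil1/\gamma_x\rceil\le T/100$. We have

$$\sum_{t<T}(\mathcal S_xa)_t=\sum_{j<T}\big(1-(1-\gamma_x)^{T-1-j}\big)J'_j.$$

If $R\ge16$, the rounds contained in $[n_0,T-1-n_0]$ cover at least $T/2$ indices. On them, both $I_{t_0}$ and the weight of $J'_j$ are at least $1/2$. This proves the claim.

If $R<16$ and $i=x$, then $p\ge6n_0$. In the first round, $J=I$ and $J'=a$. Thus $I_t\ge1/2$ for $t\ge n_0$, $a_t\ge1/4$ for $2n_0\le t<p$, and $(\mathcal S_xa)_t\ge1/8$ for $3n_0\le t<p$. The average is at least $1/256$. $\square$

**The hard problems.** Fix a smooth, odd, compactly supported $\varphi$ with $\varphi(u)=u$ on $[-1,1]$, and put $\varphi_r(u)=r\varphi(u/r)$. For parameters $\nu>0$, $\zeta\ge0$ and $o\in\{0,1\}$, define

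$$h_1=\nu\,\varphi_{2K}(x_1)\varphi(a),\qquad h_2=\zeta\,\varphi_r(x_2)\varphi_r(a)\varphi_r(\omega-o/\lambda).$$

Here $r=\min\{1,c_1/\zeta\}$ and $c_1$ is a small absolute constant. Let $f_0=\frac12(x_1-1)^2+\frac12x_2^2-\omega$. In each of the following problems, half of the devices have each sign.

- **Problem U.** The variables are $x=(x_1,x_2,a)$ and $y=\omega$, with
$$f^\pm=f_0+\tfrac12a^2\mp h_1,\qquad g^\pm=\tfrac12\omega^2\mp h_2.$$
Set $i=x$, $o=0$ and $\lambda_*=1$.
- **Problem L.** The variables are $x=(x_1,x_2)$ and $y=(a,\omega)$, with
$$f^\pm=f_0,\qquad g^\pm=\tfrac12(a^2+\omega^2)\mp(h_1+h_2).$$
Set $(i,o)=(y,0)$ if $\gamma_y\ge\gamma_z$, and $(i,o)=(z,1)$ otherwise. Set $\lambda_*=\lambda$.

In either problem, put $\pi=\pi_i$ and $A=\zeta\nu\pi$.

**Lemma A.4.** There is a constant $\iota\in(0,1)$ with the following property. Suppose that the hypotheses of Lemma A.3 hold, and that

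$$\nu\le\iota,\quad\lambda_*\nu^2\pi\le\iota,\quad\lambda A^2\le\iota,\quad\zeta\le\iota\min\{\rho,\lambda\},\quad\zeta^2\pi\le\iota.\tag{5}$$

Then the problem belongs to $\mathcal P_\rho$, and FedSVRBGD-FO has $\mathrm{Err}\ge cA^2$.

*Proof.* *Membership.* For $k=1,2,3$, the $k$th derivatives of $h_1$ are $O(\nu)$, and those of $h_2$ are $O(\zeta r^{3-k})$. Also, $r\le1$ and $\zeta r\le c_1$. For small $c_1$ and $\iota$, the perturbations therefore have gradients and Hessians of norm at most $1/2$, and third derivatives of norm at most $\rho$.

The averaged functions are quadratic, $y^*=0$, and the gap is $1/2$. So the problem is in $\mathcal P_\rho$. The first two coordinates of $\nabla\mathcal L$ are $x_1-1$ and $x_2$.

*Dynamics.* Changing the sign of $a$ exchanges the two kinds of devices, and their gradients agree at $w_0$. Hence $a$ has opposite signs on the two halves, and all other coordinates agree. We follow a device with sign $+$.

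Let $a'$ and $\omega'$ denote the coordinates of $z$, with $a'=a$ in Problem U. Put $P=\lambda\omega-o$ and $P'=\lambda\omega'-o$. As long as the cutoffs are inactive, both problems satisfy

$$x_2=\mathcal S_x\big(\zeta(aP-a'P')\big),\quad P=1-o+\mathcal S_y(\lambda\zeta x_2a),\quad P'=-o+\mathcal S_z(\lambda\zeta x_2a').$$

The remaining equations are

$$\begin{aligned}
\text{U:}\quad&x_1=\mathcal S_x(1+\nu a),\quad a=\mathcal A_x\big(\nu x_1+\zeta x_2(P-P')\big);\\
\text{L:}\quad&x_1=\mathcal S_x\big(1+\lambda\nu(a-a')\big),\quad a=\mathcal A_y\big(\nu x_1+\tfrac\zeta\lambda x_2P\big),\quad a'=\mathcal A_z\big(\nu x_1+\tfrac\zeta\lambda x_2P'\big).
\end{aligned}$$

We show by induction on the truncation time that

$$\|x_1\|_*\le2K,\quad\|a\|_*,\|a'\|_*\le3K^2\nu\pi,\quad\|x_2\|_*\le12K^3A,\quad\|P\|_*,\|P'\|_*\le2.\tag{6}$$

These bounds hold at time zero. Suppose that they hold through time $t$. By (5), we have $\zeta\nu\pi=A\le\sqrt\iota$, $\zeta A\le\iota$ and $\zeta/\lambda\le\iota$. So $|a|$, $|a'|$, $|x_2|$, $|P|/\lambda$ and $|P'|/\lambda$ are at most $r$, and the cutoffs are inactive through time $t$.

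Lemma A.2 and (5) then bound the four groups of norms in (6), through time $t+1$, by

$$K(1+6K^2\iota),\qquad(2K^2+48K^4\iota)\nu\pi,\qquad12K^3A,\qquad1+36K^6\iota.$$

This closes the induction for small $\iota$.

*Leading term.* Substituting (6) into the equations shows that $x_1-\mathcal S_x1$, $P-(1-o)$ and $P'+o$ have norm at most $C\iota$. It follows that

$$\|a-\nu\mathcal A_j\mathcal S_x1\|_*+\|a'-\nu\mathcal A_{j'}\mathcal S_x1\|_*\le C\iota\nu\pi,\tag{7}$$

where $(j,j')=(x,x)$ in U and $(y,z)$ in L. By the choice of $o$,

$$\|x_2-\zeta\nu\,\mathcal S_x\mathcal A_i\mathcal S_x1\|_*\le C\iota A.$$

By Lemma A.3, the time average of $x_2$ is at least $(c-C\iota)A$. Jensen's inequality completes the proof. $\square$

The last lemma of this subsection supplies the mirror-image paths.

**Lemma A.5.** Let $p\ge3$ and $\gamma\in(0,1]$. There are a number $h\in[c\gamma,\,C(\gamma+1/p)]$ and a smooth $Q:\mathbb R^2\to\mathbb R$ such that:

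- $Q$ is odd in $u_1$, $\nabla Q(0)=0$, and $|Q|,\|\nabla Q\|,\|\nabla^2Q\|\le C$;
- the iteration $u^0=0$, $u^{k+1}=u^k+h\big((0,1)+\nabla Q(u^k)\big)$ satisfies $\|u^k\|\le C$ and $u_2^p=0$.

The constants are absolute.

*Proof.* Fix a smooth embedded curve $\beta(t)$, $t\ge0$, with nonzero velocity, lying in $\{u_1>0\}$ for $t>0$, avoiding $(3,0)$, and satisfying

$$\beta(t)=(\cosh t-1,\sinh t)\ \ (t\le1),\qquad\beta(t)=(3-e^{2-t},0)\ \ (t\ge2).$$

On each of three overlapping parts of this curve, there is a function with value $\int_0^t\|\dot\beta\|^2$ and gradient $\dot\beta(t)$ at $\beta(t)$:

- For $t<1$, use $u_2+u_1u_2$.
- For $1/2<t<3$, use $\int_0^{t(u)}\|\dot\beta\|^2$ on a thin tubular neighborhood, where $\beta(t(u))$ is the point nearest to $u$.
- For $2<t\le\infty$, use $\text{const}-\frac12\|u-(3,0)\|^2$.

Their values and gradients agree along the overlaps. A partition of unity therefore joins them into a function $\Psi$ with $\nabla\Psi(\beta(t))=\dot\beta(t)$.

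The curve meets the axis $u_1=0$ only at the origin, near which $\Psi-u_2=u_1u_2$. We can thus extend $\Psi-u_2$ oddly to a neighborhood of the mirror curve. Multiplying by an even cutoff gives a smooth, compactly supported function $Q_0$.

Choose a small closed disc $\mathcal D$ around $(3,0)$ on which $u_2+Q_0$ equals the third function. Let $\psi$ be smooth, compactly supported, odd in $u_1$, zero near the origin, and equal to $u_2$ on $\mathcal D$. For $Q=Q_0+\alpha\psi$, the iteration on $\mathcal D$ is

$$u\mapsto(1-h)u+h(3,\alpha).$$

Choose $t_1$ with $\beta(t_1)$ in the interior of $\mathcal D$. By Gronwall's inequality for Euler's method, there are $\alpha_0,h_0\in(0,1)$ such that $u^{\lceil t_1/h\rceil}$ and $(3,\alpha)$ lie in $\mathcal D$ whenever $|\alpha|\le\alpha_0$ and $h\le h_0$. The iterates then stay in $\mathcal D$ and contract to $(3,\alpha)$. In particular, they are uniformly bounded.

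There is consequently a constant $t_2$ such that, if $ph\ge t_2$ and $\alpha=\pm\alpha_0$, then $u_2^p$ has the sign of $\alpha$. The intermediate value theorem gives an $\alpha$ with $u_2^p=0$. For $p\ge t_2/h_0$, take $h=\max\{h_0\gamma,t_2/p\}$.

For $3\le p<t_2/h_0$, take $h=1$. Using disjoint bumps, fix a smooth, compactly supported $Q$, odd in $u_1$, with

$$\nabla Q(0,0)=0,\quad\nabla Q(0,1)=(1,0),\quad\nabla Q(1,2)=(1,-3),\quad\nabla Q(2,0)=(0,-1).$$

The iterates visit these four points in order and remain at $(2,0)$. $\square$

### A.2 Fundamental Lemmas for the Upper Bounds

Take $\lambda=1/\epsilon$, $\eta_y=\eta_z$ and $b_x=b_y=b_z=b$. Write $\gamma=\gamma_x$ and $\Gamma=\gamma_y=\lambda\theta\gamma$. Throughout this subsection, assume that $\lambda\theta$ exceeds a large constant, that $p\Gamma$ is below a small constant, and that $\gamma T\ge\epsilon^{-2}$.

Fix a scale $1\le s\le\min\{\lambda\theta,\tau\}$ and change coordinates to

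$$w=(sx,\,sz,\,v),\qquad v=\lambda(y-z).$$

Algorithm 1 keeps its form. Its step matrix becomes $D=\mathrm{diag}(s\gamma,\Gamma,\Gamma)$, which has norm $\Gamma$, and $m=(m_1,m_2,m_3)$ estimates the field

$$F^{(n)}=\big(G_x^{(n)},\ \tfrac s\lambda G_z^{(n)},\ G_y^{(n)}-G_z^{(n)}\big).$$

Explicitly, $F_2^{(n)}=s\nabla_2g^{(n)}(x,z)$ and

$$(F_1^{(n)},F_3^{(n)})=\nabla f^{(n)}(x,z+v/\lambda)+\lambda\big(\nabla g^{(n)}(x,z+v/\lambda)-\nabla g^{(n)}(x,z)\big).\tag{8}$$

Let $F$ be the average field and put $\Lambda=\lambda/s$. Assumption 4.1 gives three facts.

- **(F1)** The sampled field is $O(\Lambda)$-Lipschitz in mean square, and $O(1)$-Lipschitz in $v$ alone.
- **(F2)** Its standard deviation, and the root mean square of $F^{(n)}(w)-F(w)$ over devices, are $O(s+\|v\|)$.
- **(F3)** $\|F^{(n)}(w')-F^{(n)}(w)\|\lesssim\frac\tau s(1+\|v\|)\|w'-w\|$, where $v$ is the last block of $w$.

For (F2), note that the last term of (8) has root mean square at most $\ell\|v\|$. For (F3), change $(x,z)$ first and $v$ second. At fixed $v$, that term is $\min\{\rho\|v\|,2\ell\lambda\}$-Lipschitz in $(x,z)$.

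For a random sequence, put

$$\langle a\rangle=\Big(\frac1{TN}\sum_{t<T}\sum_n\mathbb E\|a_t^{(n)}\|^2\Big)^{1/2}.$$

All such quantities below are finite, by (F1) and (F2). We use the following case of Young's convolution inequality. If $0\le a_{t+1}\le(1-\alpha)a_t+\alpha d_t$ and $a_0$ is deterministic, then $\langle a\rangle\le\langle d\rangle+a_0/\sqrt{\alpha T}$.

Let $v^*(x)=-(\nabla_{22}^2g)^{-1}\nabla_2f$, evaluated at $(x,y^*(x))$. Under Assumption 4.1, the maps $y^*$ and $\nabla\mathcal L$ are $O(1)$-Lipschitz, and $\nabla f+\nabla^2g\,(0,v^*)=(\nabla\mathcal L,0)$ at that point [Ghadimi and Wang, 2018, Section 2]. It follows from its formula that $v^*$ is bounded and $O(1)$-Lipschitz. Define

$$Z_t=\|\bar z_t-y^*(\bar x_t)\|,\quad W_t=\|\bar v_t-v^*(\bar x_t)\|,\quad E_t=\bar m_t-F(\bar w_t),\quad H=\langle E\rangle+\epsilon,$$

and $w_t^\circ=(s\bar x_t,s\bar z_t,v^*(\bar x_t))$. Since $\|y_\lambda^*-y^*\|\le\ell/(\lambda\mu)$, any $O(\epsilon)$-accurate initialization has $sZ_0+W_0\lesssim1$.

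**Lemma A.6.** $\langle\nabla\mathcal L(\bar x)\rangle+\langle\bar m\rangle+\langle W\rangle\lesssim H$.

*Proof.* Averaging preserves means, so $\bar w_{t+1}=\bar w_t-D\bar m_t$. The Lipschitz continuity of the global Hessian and (8) give

$$\|(F_1,F_3)(w_t^\circ)-(\nabla\mathcal L(\bar x_t),0)\|\lesssim Z_t+\epsilon.\tag{9}$$

As a function of $v$, $F_3$ is the gradient of a $\mu/2$-strongly convex, $2\ell$-smooth function. Contraction of gradient steps therefore yields

$$\begin{aligned}
Z_{t+1}&\le(1-\mu\Gamma)Z_t+\Gamma\|E_t\|/s+C\gamma\|\bar m_{1,t}\|,\\
W_{t+1}&\le(1-\mu\Gamma/2)W_t+C\Gamma(Z_t+\epsilon+\|E_t\|)+C\gamma\|\bar m_{1,t}\|.
\end{aligned}$$

By Young's inequality,

$$s\langle Z\rangle\lesssim H+\frac{s\langle\bar m_1\rangle}{\lambda\theta},\qquad\langle Z\rangle+\langle W\rangle\lesssim H+\frac{\langle\bar m_1\rangle}{\lambda\theta}.$$

The smoothness of $\mathcal L$ gives

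$$\mathcal L(\bar x_{t+1})\le\mathcal L(\bar x_t)-\tfrac\gamma2\|\nabla\mathcal L(\bar x_t)\|^2-\tfrac\gamma4\|\bar m_{1,t}\|^2+\tfrac\gamma2\|\bar m_{1,t}-\nabla\mathcal L(\bar x_t)\|^2.$$

Summing over $t$ and using (9), we obtain

$$\langle\nabla\mathcal L(\bar x)\rangle+\langle\bar m_1\rangle\lesssim H+\langle Z\rangle+\langle W\rangle\lesssim H+\frac{\langle\bar m_1\rangle}{\lambda\theta}.$$

The last term can be absorbed because $\lambda\theta$ is large. Finally, $\langle\bar m_2\rangle+\langle\bar m_3\rangle\lesssim H+s\langle Z\rangle+\langle W\rangle\lesssim H$, since $s\le\lambda\theta$. $\square$

**Lemma A.7.** Put $h=\Lambda p\Gamma$, $q=pb$ and $u=\tau p\Gamma$. Suppose that $h$ is below a small constant and $qs\le1$. Then

$$H\lesssim\epsilon+\chi\Big(h(h+q)H+uq(1+H)+\frac{hqs}{\sqrt p}\Big)+\frac{(h+q)H+qs}{\sqrt{Npq}}+\frac s{\sqrt{NBqR}},\tag{10}$$

where $\chi=1/q$ without transport and $\chi=1$ with transport.

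*Proof.* *Sampling noise.* Let $\varepsilon_t^{(n)}$ be the centered noise in Step 2 of iteration $t$. By (F1) and (F2), its conditional standard deviation is $O\big(\Lambda\Gamma\|m_t^{(n)}\|+b(s+\|v_t^{(n)}\|)\big)$. Also, $\langle v\rangle\lesssim1+\langle W\rangle+p\Gamma\langle m\rangle$. Therefore

$$p\langle\varepsilon\rangle\lesssim\Sigma:=h\langle m\rangle+q(s+H).$$

*Consensus error.* Put $\Xi_t^{(n)}=F^{(n)}(w_t^{(n)})-F^{(n)}(\bar w_t)$. Define $\tilde\Xi_t^{(n)}$ in the same way from $\tilde w_t^{(n)}$. Let $X_j$ be the largest root mean square of $\tilde\Xi_t^{(n)}$ over devices for $jp<t\le(j+1)p$, and put $X^2=\frac1R\sum_{j<R}\mathbb EX_j^2$. Then $\langle\Xi\rangle\le X$.

For $t=t_0+k$ with $k<p$, in a round starting at $t_0$, unrolling Step 2 gives

$$\begin{aligned}
m_t^{(n)}={}&\big(1-(1-b)^k\big)F^{(n)}(\bar w_t)+(1-b)^k\big(F^{(n)}(\bar w_t)-F^{(n)}(\bar w_{t_0})+\bar m_{t_0}\big)\\
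&+\Xi_t^{(n)}+\sum_{j<k}(1-b)^{k-1-j}\varepsilon_{t_0+j}^{(n)}.
\end{aligned}$$

Write $m_t^{(n)}-\bar m_t=d_t^{(n)}+r_t^{(n)}$, where

$$d_t^{(n)}=\big(1-(1-b)^k\big)(F^{(n)}-F)(w_t^\circ).$$

By (F2), the root mean square of $d_t^{(n)}$ over devices is always $O(qs)$. Centering does not increase a root mean square, so (F1) and Lemma A.6 give

$$\langle r\rangle\lesssim(h+q)H+X+\frac\Sigma{\sqrt p},\qquad\Sigma\lesssim(h+q)H+qs+h\langle r\rangle.\tag{11}$$

For $1\le k\le p$, the drift is

$$\tilde w_{t_0+k}^{(n)}-\bar w_{t_0+k}=-D\sum_{j<k}\big(d_{t_0+j}^{(n)}+r_{t_0+j}^{(n)}\big).$$

Starting from $\bar w_{t_0+k}$, apply (F3) to the displacement caused by $d$, and then (F1) to the displacement caused by $r$. Throughout the round,

$$\|\bar v_{t_0+k}\|\le C+\frac1p\sum_{j<p}\big(W_{t_0+j}+p\Gamma\|\bar m_{t_0+j}\|\big).$$

It follows that

$$X\lesssim h\langle r\rangle+uq(1+H).\tag{12}$$

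Since $u\le hs$ and $qs\le1$, we have $uq\le\min\{h,qs\}$. Absorbing $h\langle r\rangle$ in (11) and (12) gives $\langle r\rangle\lesssim(h+q)H+uq+qs/\sqrt p$. Consequently,

$$\Sigma\lesssim(h+q)H+qs,\qquad X\lesssim h(h+q)H+uq(1+H)+\frac{hqs}{\sqrt p}.\tag{13}$$

*Average error.* Let $e_t=\bar m_t-\frac1N\sum_nF^{(n)}(w_t^{(n)})$, so that $\langle E\rangle\le\langle e\rangle+X$. We unroll recursion (2) and bound each contribution to $\langle e\rangle$.

- The initial error contributes $O(s/\sqrt{NBbT})=O(s/\sqrt{NBqR})$.
- The noise terms are martingale differences and are conditionally independent across devices. They contribute $O(\langle\varepsilon\rangle/\sqrt{Nb})=O(\Sigma/\sqrt{Npq})$.
- Without transport, the jump at the end of round $j$ has norm at most $X_j$. By Young's inequality over rounds, the jumps contribute at most $X/(1-(1-b)^p)\le2X/q$.
- With transport, each jump has conditional mean zero. By (F1) and the Cauchy–Schwarz inequality, its conditional variance is at most
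$$\frac{C\Lambda^2}{N^2p}\sum_n\|\tilde w_{t_0+p}^{(n)}-\bar w_{t_0+p}\|^2\le\frac{C\Lambda^2\Gamma^2}{N^2}\sum_n\sum_{j<p}\|m_{t_0+j}^{(n)}\|^2.$$
These jumps contribute $O(\Lambda\Gamma\langle m\rangle/\sqrt{Nb})=O(\Sigma/\sqrt{Npq})$.

Substituting (13) proves (10). $\square$

### A.3 Proof of Theorem 4.4 and Corollary 4.6

*Proof of Theorem 4.4.* By Lemma A.1, $T\gamma_x\ge1/(8\epsilon^2)\ge200$ and $\min\{\rho,\lambda\}\ge\tau/2$. In Lemma A.4, choose

$$A=C_1\epsilon,\qquad\nu=\iota\min\{1,(\lambda_*\pi)^{-1/2}\},\qquad\zeta=\frac A{\nu\pi}.$$

Take $C_1$ large enough that the conclusion of the lemma would give $\mathrm{Err}>\epsilon^2$. The first three conditions in (5) hold when $c_0$ is small. Whenever Lemma A.3 applies, one of the last two must therefore fail. That is,

$$\nu\pi\lesssim\epsilon/\tau\qquad\text{or}\qquad\nu^2\pi\lesssim\epsilon^2.\tag{14}$$

The constants here do not depend on $c_0$.

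For Problem U, we have $\nu=\iota$. Since $\epsilon^2\le\epsilon/\tau$, (14) gives $\pi_x\lesssim\epsilon/\tau$. Hence $\pi_x<1$, so $\pi_x=p\eta_x$ and

$$R=\frac Tp\ge\frac1{8\epsilon^2p\eta_x}\gtrsim\frac\tau{\epsilon^3}.$$

In particular, $R\ge16$, so (14) also holds for Problem L. There are two cases.

- If $\lambda\pi\le1$, then $\nu=\iota$ and $\pi\lesssim\epsilon/\tau\lesssim\lambda\epsilon^2/\tau$.
- If $\lambda\pi>1$, then $\nu^2\pi=\iota^2/\lambda\ge\iota^2\epsilon^2/c_0$. For small $c_0$, this excludes the second alternative in (14). The first gives $\pi\lesssim\lambda\epsilon^2/\tau^2$.

Thus $\pi\lesssim\lambda\epsilon^2/\tau$, and $\pi<1$ for small $c_0$. So $\pi=p\lambda\theta\eta_x$, which gives $p\eta_x\lesssim\epsilon^2/(\tau\theta)$. We conclude that $R\gtrsim\tau\theta\epsilon^{-4}$. $\square$

*Proof of Corollary 4.6.* In Problem L, this tuning has $\pi\asymp\epsilon$ and $\lambda\pi\asymp1$. Both $R$ and $T\gamma_x$ tend to infinity. Take $\nu$ to be a small constant.

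For the first claim, let $\zeta$ be a small constant multiple of $\epsilon^{-1/2}$. Then (5) holds and $A\asymp\sqrt\epsilon$. Lemma A.4 gives $\mathrm{Err}=\Omega(\epsilon)$.

For the second claim, let $\zeta=0$, so that the problem is in $\mathcal P_\ell$. The equation for $x_1$ and (7) give

$$\big\|x_1-\mathcal S_x1-\lambda\nu^2\mathcal S_x(\mathcal A_y-\mathcal A_z)\mathcal S_x1\big\|_*\le C\iota\lambda\nu^2\pi.$$

By Lemmas A.2 and A.3, the time average of $x_1-1$ is at least

$$\lambda\nu^2\pi\Big(c-K^3\frac{\eta_z}{\eta_y}-C\iota\Big)-\frac1{T\gamma_x}.$$

This is $\Omega(1)$ when $\iota$ and $\eta_z/\eta_y$ are small. Since $x_1-1$ is a coordinate of $\nabla\mathcal L$, Jensen's inequality gives the claim. $\square$

### A.4 Proof of Theorems 4.5 and 4.7

It suffices to show $H\lesssim\epsilon$ in the setting of Section A.2, since Lemma A.6 then gives $\mathrm{Err}\lesssim\epsilon^2$. Replacing $\epsilon$ by $\epsilon/C$ removes the constant. It also makes $\lambda\theta\ge C$, as that section requires. In both proofs, $R=\lceil1/(p\gamma\epsilon^2)\rceil$ and $c_2$ is a small constant.

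*Theorem 4.5.* Take

$$s=1,\qquad p\Gamma=c_2\epsilon/\tau,\qquad q=\tau^{-2},\qquad B=1,\qquad p\ge(\tau\epsilon)^{-2}.$$

The condition on $p$ is $p\ge\max\{1,(\rho\epsilon)^{-2}\}$. We have $h=c_2/\tau$, $u=c_2\epsilon$ and $R=\lceil\tau\theta/(c_2\epsilon^4)\rceil$. Moreover,

$$h^2/q=c_2^2,\qquad h/\sqrt p\le\sqrt{q/p}\le\epsilon,\qquad qR\ge\epsilon^{-2}.$$

Inequality (10) with $\chi=1/q$ becomes $H\le C(c_2+\epsilon)H+C\epsilon$. Hence $H\lesssim\epsilon$. $\square$

*Theorem 4.7.* Here $\tau=\lambda$. Take

$$s=\lambda\theta,\qquad p\Gamma=c_2\theta,\qquad q=\epsilon/s,\qquad B=\lceil s^3/N\rceil,\qquad p=\max\{3,\lceil1/(Nq)\rceil\}.$$

Then $h=c_2$, $uq=c_2\epsilon$, $qs=\epsilon$ and $R=\lceil1/(c_2\epsilon^3)\rceil$. Also, $Npq\ge1$ and $NBqR\ge s^2/\epsilon^2$. Inequality (10) with $\chi=1$ again becomes $H\le C(c_2+\epsilon)H+C\epsilon$. Finally, $T+B=pR+B\lesssim\epsilon^{-3}+\theta/(N\epsilon^5)$. $\square$

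### A.5 Proof of Theorem 4.8

By Lemma A.1, it suffices to prove $p\gamma_x\lesssim1/\lambda$. Suppose instead that $\lambda p\gamma_x$ exceeds a large constant.

Take $h$ and $Q$ from Lemma A.5 with $\gamma=\gamma_x$, and put $r=2\epsilon\gamma_x/h\lesssim\epsilon$. Fix a smooth, compactly supported $\psi$ that equals zero near $0$ and one near $1$. With $x\in\mathbb R^2$, $y\in\mathbb R$ and $\phi$ as in Lemma A.1, give half of the devices each sign in

$$f^\pm=\phi(x_2)-y,\qquad g^\pm=\frac12y^2\mp\frac{2\epsilon r}\lambda\,\psi(\lambda y)\,Q(x/r).$$

The perturbation has gradient $O(\epsilon^2)$. Its $xx$, $xy$ and $yy$ Hessian blocks are bounded by constant multiples of

$$\frac\epsilon{\lambda r}\lesssim\frac1\lambda+\frac1{\lambda p\gamma_x},\qquad\epsilon,\qquad\lambda\epsilon r\lesssim c_0,$$

respectively. All three are small. The average is $g=y^2/2$, so the problem is in $\mathcal P_\infty$, with $\mathcal L(x)=\phi(x_2)$.

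At $w_0=(0,1/\lambda,0)$, the devices' gradients agree, so the corrections vanish. The directions $G_y^\pm$ and $G_z^\pm$ vanish at $(x,1/\lambda,0)$ for every $x$, so $y$ and $z$ do not move. For $x_2\le1/(4\epsilon)$,

$$G_x^\pm=-2\epsilon\big((0,1)\pm\nabla Q(x/r)\big).$$

The devices with sign $+$ therefore follow $ru^k$, and the others follow its mirror image. Both paths stay within $O(\epsilon)$ of the origin. Since $u_2^p=0$, averaging returns all devices to $w_0$.

Every later round repeats the first. Hence $\|\nabla\mathcal L(\bar x_t)\|=2\epsilon$ for all $t$, which contradicts the hypothesis. It follows that

$$R\ge\frac1{8\epsilon^2p\gamma_x}\gtrsim\frac\lambda{\epsilon^2}\ge\frac1{2\epsilon^3}.\qquad\square$$
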